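# A short proof of second order necessary conditions for stochastic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bonnans and Silva proved that, at a local solution of a stochastic control problem over a closed convex polyhedric set, the second variation of the cost is nonnegative on the critical cone. Their theorem assumes either affine dynamics, or a Lipschitz cost and a diffusion affine in the control. Under the same alternative we give a short proof, for Lipschitz dynamics and $C^2$ data with bounded second derivatives. An exact increment formula yields the second order expansion of the cost in every square integrable direction. No second order expansion of the state is needed, and two density hypotheses of the original theorem can be dropped. The same expansion gives their theorem for qualified constraints on expectations of the final state.

**Key-words:** Stochastic optimal control, second order necessary conditions, increment formula, polyhedricity, final state constraints.

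## 1 Introduction

A square integrable adapted control $u$, with values in $\mathbb R^m$, determines a state $y_u$ through the stochastic differential equation (SDE)

$$
dy=f(t,y,u)\,dt+\sigma(t,y,u)\,dW,\qquad y(0)=y_0\in\mathbb R^n, \tag{1}
$$

and has the cost

$$
J(u):=\mathbb E\Big[\int_0^T\ell(t,y_u,u)\,dt+\phi(y_u(T))\Big]. \tag{2}
$$

All coefficients may be random. Our main concern is the problem

$$
\text{Min } J(u)\quad\text{subject to } u\in\mathcal U, \tag{SP}
$$

where $\mathcal U$ is a closed convex set of controls.

The main theorem of Bonnans and Silva [2, Theorem 20] states that, if $\mathcal U$ is polyhedric, the second variation of $J$ at a local solution is nonnegative on the critical cone. Besides smoothness and growth conditions, it requires either that the dynamics be affine, or that the cost be Lipschitz and $\sigma_{uu}\equiv0$. It also has two hypotheses, called (H4) and (H5), on the density of bounded feasible directions.

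The proof in [2] expands the *state* to second order in bounded directions. This calls for a second variational equation and for a family of remainder estimates in mixed norms [2, Lemmas 5, 10 and 12]. The solution of that equation is then eliminated by duality, and unbounded directions are reached by density. The later derivations known to us also use the second variational equation. They include those of Zhang and Zhang [12], of Frankowska, Zhang and Zhang [3], who allow nonconvex constraints, and of Lü, Zhang and Zhang [7], who treat evolution equations with $C^2$ data. These papers go on to pointwise conditions, which we do not discuss.

Here we apply duality first, to the exact increment of the state. What remains is the Taylor remainder of the Hamiltonian and of the final cost. It is already quadratic, so first order convergence of the state identifies its limit. The integrable bound needed for this limit comes from the same duality formula, tested against sources aligned with the adjoint state. The argument uses only first and second moments and applies to all square integrable directions. It therefore proves the theorem without (H4) and (H5).

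The ingredients have precedents. The increment formula is the classical computation behind sufficiency theorems under convexity; see [9] and [11, Chapter 3]. The closest use of cost increments that we know is in the analysis of algorithms [5, 6]. In [6], under an analogue of the Lipschitz case above, the first order remainder of the cost is bounded from above by means of BMO estimates for the adjoint equation. Our inequality (10) takes the place of those estimates. We derive it from the forward equation, as in the transposition method [8]. The idea of using a first moment SDE estimate when the cost is Lipschitz is taken from [2].

We also recover the second theorem of that paper [2, Theorem 32], which concerns

$$
\text{Min } J(u)\quad\text{subject to } \mathbb E[g(y_u(T))]=0,\quad \mathbb E[h(y_u(T))]\le0. \tag{SP$'$}
$$

As in [2], we assume a constraint qualification, and $g$ and $h$ must meet the conditions imposed on $\phi$.

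Section 2 lists the assumptions and Section 3 proves the expansion. Sections 4 and 5 apply it to (SP) and (SP′).

## 2 Notation and assumptions

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented natural filtration $(\mathcal F_t)$. All processes are measurable and adapted. We write $\|\cdot\|_{\beta,r}$ for the norm of $L^\beta(\Omega;L^r(0,T))$, and $\|\cdot\|_r:=\|\cdot\|_{r,r}$. The space $L^r_{\mathcal F}$ consists of the processes with $\|v\|_r<\infty$, and $\mathcal Y$ of the continuous processes with $\|z\|_{2,\infty}<\infty$. Matrices carry the Euclidean scalar product. The constant $C$ may change from line to line. By the Cauchy–Schwarz inequality,

$$
\big\||v|\,|w|\big\|_{1,1}\le\|v\|_2\|w\|_2,\qquad \big\||z|\,|w|\big\|_{1,2}\le\|z\|_{2,\infty}\|w\|_2. \tag{3}
$$

Put $x=(y,u)$. The maps $f,\sigma,\ell$ are jointly measurable and adapted for fixed $x$, and $\phi$ is $\mathcal B(\mathbb R^n)\otimes\mathcal F_T$-measurable. The following assumptions are in force throughout, with bounds uniform in all variables.

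**(A1)** The maps $f,\sigma$ are $C^2$ in $x$. Their values at $x=0$ and their first and second derivatives are bounded.

**(A2)** The maps $\ell,\phi$ are $C^2$ in $x$ and in $y$ respectively. Their values and first derivatives at the origin are bounded, and their second derivatives are bounded everywhere.

**(A3)** Either (i) $\ell_y$ and $\phi_y$ are bounded and $\sigma_{uu}\equiv0$, or (ii) $f$ and $\sigma$ are affine in $x$.

These assumptions follow from (H1)–(H3) of [2].

From stochastic calculus we use Itô's product rule and three textbook facts [11, Chapters 1 and 7].

- An SDE with deterministic initial value has a unique solution in $\mathcal Y$ if its coefficients are uniformly Lipschitz in the unknown and belong to $L^2_{\mathcal F}$ when the unknown is zero.
- A linear backward SDE with bounded coefficients and square integrable source and terminal value has a unique solution in $\mathcal Y\times L^2_{\mathcal F}$.
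- The Burkholder–Davis–Gundy inequality $\|\int_0^\cdot b\,dW\|_{\beta,\infty}\le C_\beta\|b\|_{\beta,2}$ holds for $1\le\beta<\infty$. In particular, the integral has mean zero if $\|b\|_{1,2}<\infty$.

Thus $y_u\in\mathcal Y$ and $J(u)$ is finite for every $u\in L^2_{\mathcal F}$. Local solutions are understood in the norm $\|\cdot\|_2$. Remarks 2 and 3 cover the uniform norm.

## 3 Expansions of the state and of the cost

Fix $\bar u\in L^2_{\mathcal F}$, and put $\bar y:=y_{\bar u}$ and $\bar x:=(\bar y,\bar u)$. A derivative written with the single argument $t$ is evaluated at $(t,\bar x(t))$. The adjoint state $(p,q)\in\mathcal Y\times L^2_{\mathcal F}$ and the Hamiltonian along it are given by

$$
\begin{aligned}
H(t,x)&:=\ell(t,x)+p(t)\cdot f(t,x)+q(t)\cdot\sigma(t,x),\\
dp&=-H_y(t)^\top dt+q\,dW,\qquad p(T)=\phi_y(\bar y(T))^\top.
\end{aligned} \tag{4}
$$

For $v\in L^2_{\mathcal F}$, let $y_1=y_1[v]$ solve

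$$
dy_1=[f_y(t)y_1+f_u(t)v]\,dt+[\sigma_y(t)y_1+\sigma_u(t)v]\,dW,\qquad y_1(0)=0. \tag{5}
$$

The first and second variations of the cost are

$$
\begin{aligned}
\Upsilon_1(v)&:=\mathbb E\int_0^T H_u(t)v\,dt,\\
\Upsilon_2(v)&:=\mathbb E\Big[\int_0^T H_{xx}(t)(y_1,v)^2\,dt+\phi_{yy}(\bar y(T))\,y_1(T)^2\Big],
\end{aligned} \tag{6}
$$

where $M\xi^2$ means $M(\xi,\xi)$. The linear form $\Upsilon_1$ is continuous, because $H_u(\cdot)\in L^2_{\mathcal F}$. We show below that $\Upsilon_2$ is well defined and continuous on $L^2_{\mathcal F}$. It therefore coincides with the form of [2], which is defined by continuous extension from $L^\infty_{\mathcal F}$.

### 3.1 First order expansion of the state

The two lemmas of this subsection are standard; for the first, see [10, Proposition 2.1]. We include their proofs.

**Lemma 1.** *Let $A,B$ be bounded processes of linear maps, let $a,b\in L^2_{\mathcal F}$, and let $z$ solve*

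$$
dz=(Az+a)\,dt+(Bz+b)\,dW,\qquad z(0)=0. \tag{7}
$$

*Then $\|z\|_{\beta,\infty}\le C(\|a\|_{\beta,1}+\|b\|_{\beta,2})$ for $\beta=1,2$, where $C$ depends only on $T$, the dimensions and the bounds on $A,B$.*

*Proof.* Let $N(t)<\infty$ be the $L^\beta(\Omega)$ norm of $\sup_{s\le t}|z(s)|$. The Burkholder–Davis–Gundy inequality on $[t,t+\tau]$ gives

$$
N(t+\tau)\le N(t)+C(\tau+\sqrt\tau)\,N(t+\tau)+C(\|a\|_{\beta,1}+\|b\|_{\beta,2}).
$$

Divide $[0,T]$ into intervals of length $\tau$ with $C(\tau+\sqrt\tau)\le\frac12$, and iterate from $N(0)=0$. □

**Lemma 2.** *For $v\in L^2_{\mathcal F}$ we have*

$$
\|y_{\bar u+v}-\bar y\|_{2,\infty}+\|y_1[v]\|_{2,\infty}\le C\|v\|_2. \tag{8}
$$

*If $\theta_k\downarrow0$ and $v_k\to v$ in $L^2_{\mathcal F}$, then $z_k:=(y_{\bar u+\theta_kv_k}-\bar y)/\theta_k$ tends to $y_1[v]$ in $\mathcal Y$.*

*Proof.* Put $\xi_k:=(z_k,v_k)$ and $\xi:=(y_1,v)$. For $\psi=f,\sigma$, define the uniformly bounded processes

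$$
\psi^k=(\psi^k_y,\psi^k_u):=\int_0^1\psi_x(t,\bar x+s\theta_k\xi_k)\,ds .
$$

Then $dz_k=f^k\xi_k\,dt+\sigma^k\xi_k\,dW$, so Lemma 1 gives $\|z_k\|_{2,\infty}\le C\|v_k\|_2$ whatever the value of $\theta_k>0$. Together with Lemma 1 applied to (5), this proves (8).

It also follows that $\theta_k\xi_k\to0$ in $L^2_{\mathcal F}$. Arguing along subsequences, we may assume that this convergence holds a.e., so that $\psi^k\to\psi_x(t)$ a.e. The drift and the diffusion of $z_k-y_1$ are

$$
\psi^k_y(z_k-y_1)+\big[\psi^k_u(v_k-v)+(\psi^k-\psi_x(t))\xi\big],\qquad \psi=f,\sigma.
$$

The bracket tends to zero in $L^2_{\mathcal F}$ by dominated convergence. Lemma 1 completes the proof. □

### 3.2 Second order expansion of the cost

The following duality formula will be used twice: to bound the Hessian of $H$, and to compute the increment of $J$.

**Lemma 3.** *Let $z$ solve (7) with $A=f_y(t)$, $B=\sigma_y(t)$ and $a,b\in L^2_{\mathcal F}$. Then*

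$$
\mathbb E\Big[\int_0^T\ell_y(t)z\,dt+\phi_y(\bar y(T))z(T)\Big]=\mathbb E\int_0^T(p\cdot a+q\cdot b)\,dt. \tag{9}
$$

*Proof.* By the product rule and (4), the drift of $p\cdot z$ is $p\cdot a+q\cdot b-\ell_y(t)z$. Its diffusion coefficient is bounded by $|z||q|+|p||Bz+b|$, whose $\|\cdot\|_{1,2}$ norm is finite by (3). Integrate and take expectations. □

On $\mathcal X:=\mathcal Y\times L^2_{\mathcal F}$ we use the norm $\|(z,v)\|:=\|z\|_{2,\infty}+\|v\|_2$. The next lemma is the only place where (A3) enters.

**Lemma 4.** *For all $\xi=(z,v)$ and $\xi'=(z',v')$ in $\mathcal X$,*

$$
\mathbb E\int_0^T\sup_x\big|H_{xx}(t,x)(\xi,\xi')\big|\,dt\le C\|\xi\|\,\|\xi'\|.
$$

*Proof.* In case (ii), $H_{xx}=\ell_{xx}$ is bounded and (3) suffices.

In case (i), we first claim that all nonnegative processes $\alpha,\gamma$ satisfy

$$
\mathbb E\int_0^T(|p|\alpha+|q|\gamma)\,dt\le C(\|\alpha\|_{1,1}+\|\gamma\|_{1,2}). \tag{10}
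$$

By monotone convergence we may take $\alpha,\gamma$ bounded. Apply (9) with $a=\alpha p/|p|$ and $b=\gamma q/|q|$, where $0/0:=0$. The right side of (9) is then the left side of (10). Since $\ell_y$ and $\phi_y$ are bounded, Lemma 1 with $\beta=1$ bounds the left side of (9) by the right side of (10). This proves the claim.

Now take $\alpha:=|\xi||\xi'|$ and $\gamma:=|z||\xi'|+|z'||\xi|$. As $\sigma_{uu}\equiv0$,

$$
\sup_x|H_{xx}(t,x)(\xi,\xi')|\le C(\alpha+|p|\alpha+|q|\gamma).
$$

By (3), $\|\alpha\|_{1,1}+\|\gamma\|_{1,2}\le C\|\xi\|\|\xi'\|$, and (10) gives the result. □

**Proposition 5.** *Under (A1)–(A3), $\Upsilon_2$ is a continuous quadratic form on $L^2_{\mathcal F}$. If $\theta_k\downarrow0$ and $v_k\to v$ in $L^2_{\mathcal F}$, then*

$$
J(\bar u+\theta_kv_k)=J(\bar u)+\theta_k\Upsilon_1(v_k)+\tfrac12\theta_k^2\Upsilon_2(v)+o(\theta_k^2). \tag{11}
$$

*Proof.* The first assertion follows from Lemma 4, (8) and the boundedness of $\phi_{yy}$.

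By Lemma 2, $\xi_k:=(z_k,v_k)$ tends to $\xi:=(y_1[v],v)$ in $\mathcal X$. For $\psi=f,\sigma,\ell,H$, put

$$
R_\psi:=\psi(t,\bar x+\theta_k\xi_k)-\psi(t,\bar x)-\theta_k\psi_x(t)\xi_k,
$$

and define $R_\phi$ in the same way at $\bar y(T)$, with increment $\theta_kz_k(T)$. The process $\theta_kz_k$ solves the equation of Lemma 3 with

$$
a=\theta_kf_u(t)v_k+R_f,\qquad b=\theta_k\sigma_u(t)v_k+R_\sigma.
$$

These sources belong to $L^2_{\mathcal F}$ because $f$ and $\sigma$ are Lipschitz. Since $R_H=R_\ell+p\cdot R_f+q\cdot R_\sigma$, formula (9) gives the exact identity

$$
\begin{aligned}
J(\bar u+\theta_kv_k)-J(\bar u)
&=\mathbb E\Big[\int_0^T\big(\theta_k\ell_x(t)\xi_k+R_\ell\big)dt+\theta_k\phi_y(\bar y(T))z_k(T)+R_\phi\Big]\\
&=\theta_k\Upsilon_1(v_k)+\mathbb E\Big[\int_0^TR_H\,dt+R_\phi\Big].
\end{aligned}
$$

By Taylor's formula, the last expectation equals $\theta_k^2Q_k(\xi_k)$, where for $\eta=(z,w)\in\mathcal X$

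$$
Q_k(\eta):=\mathbb E\int_0^1(1-s)\Big[\int_0^TH_{xx}(t,\bar x+s\theta_k\xi_k)\eta^2\,dt+\phi_{yy}\big(\bar y(T)+s\theta_kz_k(T)\big)z(T)^2\Big]ds.
$$

By Lemma 4, the associated symmetric bilinear forms are bounded uniformly in $k$. Hence

$$
|Q_k(\xi_k)-Q_k(\xi)|\le C\|\xi_k-\xi\|\,\|\xi_k+\xi\|\to0.
$$

It remains to see that $Q_k(\xi)\to\frac12\Upsilon_2(v)$. Arguing along subsequences, we may assume that $\theta_k\xi_k\to0$ a.e. and $\theta_kz_k(T)\to0$ a.s. The integrands then converge pointwise. They are dominated by $\sup_x|H_{xx}(t,x)\xi^2|$, which is integrable by Lemma 4, and by $C|y_1(T)|^2$. Dominated convergence proves (11). □

**Remark 1.** Without (A3), the same proof gives (11) when $v_k\to v$ in $L^4_{\mathcal F}$. Lemmas 1 and 2 hold with fourth moments for sources and directions in $L^4_{\mathcal F}$. With the corresponding norm on $\mathcal X$, Lemma 4 is the Cauchy–Schwarz inequality, since $|H_{xx}|\le C(1+|p|+|q|)$. So the second variational equation is not needed for the expansion in that setting either.

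## 4 Optimality conditions: control constraints

Let $\mathcal U\subset L^2_{\mathcal F}$ be closed and convex, and let $\bar u\in\mathcal U$. The radial cone is

$$
\mathcal R:=\{r(u-\bar u):\ r\ge0,\ u\in\mathcal U\}.
$$

The tangent cone $\mathcal T$ is its closure, and the normal cone $\mathcal N$ consists of the continuous linear forms that are nonpositive on $\mathcal T$. The set $\mathcal U$ is *polyhedric at $\bar u$* if $\mathcal R\cap\ker v^*$ is dense in $\mathcal T\cap\ker v^*$ for every $v^*\in\mathcal N$. The critical cone is

$$
\mathcal C(\bar u):=\{v\in\mathcal T:\ \Upsilon_1(v)\le0\}.
$$

**Theorem 6.** *Assume (A1)–(A3). Let $\bar u$ be a local solution of (SP) at which $\mathcal U$ is polyhedric. Then $\Upsilon_1\ge0$ on $\mathcal T$, and*

$$
\Upsilon_2(v)\ge0\qquad\text{for all } v\in\mathcal C(\bar u).
$$

*Proof.* For $v\in\mathcal R$ and small $\theta>0$, the control $\bar u+\theta v$ is feasible. By (11),

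$$
0\le\theta\,\Upsilon_1(v)+\tfrac12\theta^2\,\Upsilon_2(v)+o(\theta^2).
$$

Thus $\Upsilon_1\ge0$ on $\mathcal R$, and hence on $\mathcal T$. This means that $-\Upsilon_1\in\mathcal N$ and $\mathcal C(\bar u)=\mathcal T\cap\ker\Upsilon_1$. The same inequality gives $\Upsilon_2\ge0$ on $\mathcal R\cap\ker\Upsilon_1$. This set is dense in $\mathcal C(\bar u)$ by polyhedricity, and $\Upsilon_2$ is continuous. □

**Remark 2.** Theorem 6 contains [2, Theorem 20]. The additional hypotheses made there are:

- (H4): $\mathcal R\cap L^\infty_{\mathcal F}$ is dense in $\mathcal T$;
- (H5): $\mathcal R\cap L^\infty_{\mathcal F}\cap\ker v^*$ is dense in $\mathcal R\cap\ker v^*$ for every $v^*\in\mathcal N$.

Polyhedricity does not imply (H4). For instance, a segment joining $0$ to an unbounded control, as in [2, Example 1], has closed radial cones but no nonzero bounded radial direction.

If (H4) and (H5) do hold, the proof above needs only bounded $v$. The conclusion is then valid even when $\bar u$ is optimal only among the feasible $u$ with $\|u-\bar u\|_\infty$ small.

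## 5 Optimality conditions: final state constraints

Let $\bar u$ be feasible for (SP′), where $g$ and $h$ take values in $\mathbb R^{n_g}$ and $\mathbb R^{n_h}$. We assume:

**(A4)** The components of $g$ and $h$ satisfy the measurability condition and the conditions of (A2) imposed on $\phi$. Unless the dynamics are affine, $g_y$ and $h_y$ are bounded.

Put

$$
G(u):=\mathbb E[g(y_u(T))],\qquad F^0(u):=J(u)-J(\bar u),\qquad F^j(u):=\mathbb E[h^j(y_u(T))]\quad(1\le j\le n_h).
$$

Each constraint is a cost of the form (2) with $\ell=0$, so Proposition 5 applies to it. Write $G_1,F^j_1$ for the first variations at $\bar u$, and $G_2,F^j_2$ for the second. The map $G$ is continuous, because (8) holds at every base point and $|g_y|\le C(1+|y|)$.

Let $I:=\{j\ge1:F^j(\bar u)=0\}$ and $I_0:=I\cup\{0\}$. The following qualification condition is implied by (H7) of [2].

**(A5)** The map $G_1:L^2_{\mathcal F}\to\mathbb R^{n_g}$ is onto, and some $\bar v\in\ker G_1$ satisfies $F^j_1(\bar v)<0$ for all $j\in I$.

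For $\lambda=(\lambda_g,\lambda_h)\in\mathbb R^{n_g}\times\mathbb R^{n_h}$, let $\Upsilon^\lambda_1,\Upsilon^\lambda_2$ be the forms obtained by replacing $\phi$ with $\phi+\lambda_g\cdot g+\lambda_h\cdot h$ in (4) and (6). As the adjoint equation is linear,

$$
\Upsilon_r^\lambda=F^0_r+\lambda_g\cdot G_r+\sum_{j\ge1}\lambda_h^jF^j_r,\qquad r=1,2.
$$

The set $\Lambda(\bar u)$ of Lagrange multipliers is defined by the conditions $\lambda_h\ge0$, $\lambda_h^j=0$ for $j\notin I$, and $\Upsilon_1^\lambda=0$. The last condition says that the corresponding process $H_u$ vanishes a.e. A direction $v\in L^2_{\mathcal F}$ is *critical* if $G_1(v)=0$ and $F_1^j(v)\le0$ for all $j\in I_0$.

The next result contains [2, Theorem 32]. Its proof follows the classical scheme of [1], with Brouwer's theorem in place of the implicit function theorem, as in [4].

**Theorem 7.** *Let $\bar u$ be a local solution of (SP′), and assume (A1)–(A5). Then $\Lambda(\bar u)$ is nonempty and compact, and every critical direction $v$ satisfies*

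$$
\max_{\lambda\in\Lambda(\bar u)}\Upsilon_2^\lambda(v)\ge0.
$$

*Proof.* Fix a critical $v$. We claim that no $w\in L^2_{\mathcal F}$ satisfies

$$
G_1(w)+G_2(v)=0,\qquad F_1^j(w)+F_2^j(v)<0\quad(j\in I_0). \tag{12}
$$

Suppose that $w$ does. Let $S$ be a linear right inverse of $G_1$, let $\theta_k:=1/k$, and put

$$
u_k(c):=\bar u+\theta_kv+\tfrac12\theta_k^2(w+Sc),\qquad c\in\mathbb R^{n_g}.
$$

For every bounded sequence $(c_k)$, formula (11) gives $2\theta_k^{-2}G(u_k(c_k))=c_k+o(1)$. So the continuous maps $c\mapsto c-2\theta_k^{-2}G(u_k(c))$ tend to zero uniformly on the closed unit ball. For large $k$ they map this ball into itself, and Brouwer's theorem provides fixed points $c_k$. These satisfy $c_k\to0$ and $G(u_k(c_k))=0$. By (11) again, for large $k$,

$$
F^j(u_k(c_k))\le\tfrac12\theta_k^2\big[F_1^j(w)+F_2^j(v)+o(1)\big]<0\qquad(j\in I_0),
$$

and the inactive constraints remain strict. Thus the controls $u_k(c_k)$ are feasible, tend to $\bar u$, and have a smaller cost. This contradiction proves the claim.

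As $w$ varies, the left sides of (12) describe an affine subspace of $\mathbb R^{n_g}\times\mathbb R^{I_0}$ that misses $\{0\}\times(-\infty,0)^{I_0}$. Separating these two convex sets, we find $(\nu,\mu)\ne0$ with $\mu\ge0$ such that

$$
\nu\cdot G_1+\sum_{j\in I_0}\mu_jF_1^j=0,\qquad \nu\cdot G_2(v)+\sum_{j\in I_0}\mu_jF_2^j(v)\ge0.
$$

If $\mu_0=0$, evaluating the equality at $\bar v$ gives $\mu=0$, and then $\nu=0$ because $G_1$ is onto. Hence $\mu_0>0$. Dividing by $\mu_0$ produces $\lambda\in\Lambda(\bar u)$ with $\Upsilon_2^\lambda(v)\ge0$. Since $v=0$ is critical, $\Lambda(\bar u)$ is nonempty.

Finally, $\Lambda(\bar u)$ is closed. On this set, the equation $\Upsilon_1^\lambda(\bar v)=0$ bounds $\lambda_h$, and $\Upsilon_1^\lambda\circ S=0$ then bounds $\lambda_g$. □

**Remark 3.** Theorem 7 also holds when $\bar u$ is optimal only among the feasible $u$ with $\|u-\bar u\|_\infty$ small. Indeed, the map $D:=(G_1,(F_1^j)_j)$ has finite rank and $L^\infty_{\mathcal F}$ is dense, so $D(L^\infty_{\mathcal F})=D(L^2_{\mathcal F})$. We may therefore choose $w$ and the values of $S$ in $L^\infty_{\mathcal F}$. We may also choose a linear right inverse $S'$ of $D$, defined on its range, with values in $L^\infty_{\mathcal F}$. In the definition of $u_k(c)$, replace $v$ by

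$$
v_k:=\tilde v_k+S'D(v-\tilde v_k),\qquad \tilde v_k:=v\,\mathbf 1_{\{|v|\le\sqrt k\}}.
$$

Then $v_k\to v$ in $L^2_{\mathcal F}$ and $Dv_k=Dv$, so the expansions in the proof are unchanged. Moreover, $\|u_k(c_k)-\bar u\|_\infty\to0$.
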